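# Variable selection for additive model by a single linear smoothing: limits on sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several selection methods for the additive model, among them the CUREST of Yang, Xue, and Yang (2016), apply one linear smoother to the responses and order the variables by the strengths of the fitted components. We study how many significant variables any such method can handle. There are $n$ independent observations with Gaussian noise and $d$ covariates whose unknown joint density is bounded away from zero and infinity. At most $s$ components are non-zero, and they are bounded, have smoothness $p\ge2$ and have strengths bounded below. For $n^4\le d\le\exp(n^{1-\eta})$, $\eta>0$, the limit is $s\asymp\sqrt{n/\log d}$. Below a small multiple of it, CUREST with a balancing smoother is consistent. Above a large multiple, the worst-case error probability of every linear smoother tends to one. For $d=n^\alpha$ and $s=n^\beta\le d$, the best worst-case error probability decays faster than any power of $n$ if $\beta<1/2+(p-1/2)(1-\alpha)_+$, and exceeds $n^{-1/2}$ if the inequality is reversed. It stays away from zero if $\beta>1/2+p(1-\alpha)_+$. The lower bounds use densities that converge uniformly to one, whereas a known density would permit $s\log d=o(n)$.

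**Keywords:** additive model; CUREST; linear smoother; minimax lower bound; screening; variable selection

**AMS Subject Classification:** 62G08; 62G20; 62C20

## 1. Introduction

Choosing the significant variables is the first task in most high-dimensional regression analyses, and its cost often decides which method is used. In the additive model of Stone (1985), subset search requires many fits, see Huang and Yang (2004). Penalised methods require an optimisation that is nonlinear in the responses, see for instance Huang, Horowitz, and Wei (2010) and Raskutti, Wainwright, and Yu (2012).

A simpler strategy is to smooth once and sort. The nonparametric independence screening (NIS) of Fan, Feng, and Song (2011) sorts marginal spline fits. It admits a very large number $d$ of covariates, but restricts their dependence. The Cumulative Ratios of Empirical Strengths Total (CUREST) of Yang, Xue, and Yang (2016) sorts the components of one joint spline fit. It admits any joint density bounded above and below, but its theory covers a fixed number of significant variables and $d\ll\log n$. In both methods the fitted components are linear in the responses. The same holds for ridge regression, for smoothing splines and for the projection of Wang and Leng (2016). This raises the question of how far the strategy can go with the best possible smoother.

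The closest earlier results concern linear models with $s$ significant variables. Wang, Leng, and Dunson (2015) showed, under conditions on a Gaussian design, that a sample size of order $s^2\log d$ suffices for two linear screeners. They suggested that the quadratic factor might be needed by all linear screeners. Garg, Kleinberg, and Peng (2026) proved that order $s^2\log(d/s)/\log s$ measurements are needed when one linear decoder must recover all sparse vectors simultaneously. Chen, Li, Tian, and Zhu (2026) obtained a quadratic lower bound for sup-norm recovery in an adaptive model.

In these lower bounds the unfavourable case is chosen after the design matrix has been seen. They do not settle the usual statistical question, in which the model is fixed before the sample is drawn. Indeed, for independent covariates, marginal regression then needs only order $s\log d$ observations (Remark 3.2).

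We answer the statistical question for additive models with independent observations, Gaussian noise, and density and strength conditions of the kind used by Yang et al. (2016). When $n^4\le d\le\exp(n^{1-\eta})$, order $s^2\log d$ observations are necessary and sufficient for a single linear smoothing. The necessity extends to all scores of moderate Vapnik–Chervonenkis (VC) dimension, including every marginal screening statistic. When $d$ is a power of $n$, we find the exact exponent of $s$ at which the error probability ceases to be smaller than every power of $n$. For $d\ge n$ this is also the exact exponent for consistency. For $d<n$ it depends on the smoothness, and for mere consistency our bounds leave a gap.

Section 2 sets out the model and the class of methods. Section 3 constructs a linear smoother that attains the limits. Section 4 states the lower bounds, which are the main results, and Section 5 discusses what remains open. Proofs are in the appendix.

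## 2. The model

Let $\{(Y_t,\mathbf X_t)\}_{t=1}^n$ be independent and identically distributed (iid), with $\mathbf X_t=(X_{t1},\dots,X_{td})\in[0,1]^d$ and

$$Y_t=m_0+\sum_{l\in S_0}m_l(X_{tl})+\varepsilon_t,\qquad \mathsf E\{m_l(X_{tl})\}=0.\tag{1}$$

The strength of variable $l$ is $\lambda_l=\mathsf E\{m_l^2(X_{tl})\}$, and $d_0=|S_0|$. Fix an integer $p\ge2$ and constants $\sigma,K>0$, $M>1$ and $0<\lambda<K^2/12$. The integers $s\le d$ may depend on $n$. Denote by $\mathcal P(d,s)$ the set of models satisfying the following assumptions.

**(A1)** The noise $\varepsilon_t$ is $N(0,\sigma^2)$ and independent of $\mathbf X_t$.

**(A2)** The density $f$ of $\mathbf X_t$ satisfies $M^{-1}\le f\le M$ on $[0,1]^d$.

**(A3)** Each $m_l$ lies in $\mathcal F=\{h:\|h\|_\infty\le K,\ |h^{(p-1)}(x)-h^{(p-1)}(x')|\le K|x-x'|\}$.

**(A4)** $1\le d_0\le s$, and $\lambda_l\ge\lambda$ for $l\in S_0$.

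*Remark 2.1* These models satisfy the mixing, moment, density, smoothness and strength assumptions of Yang et al. (2016), but $d_0$ is now allowed to grow. The inequality $\lambda<K^2/12$ ensures that the linear function $\phi(x)=K(x-1/2)$ is strong enough to be significant.

Write $\mathbb X$ for the $n\times d$ design matrix and $\mathbf Y$ for the response vector. A system of *scores* is a collection $T=\{T_l(\mathbb X,\mathbf Y)\}_{l=1}^d$ of real statistics. Its worst-case error probability is

$$R_n(T)=\sup_{\mathcal P(d,s)}P\Big(\min_{l\in S_0}T_l\le\max_{l\notin S_0}T_l\Big).$$

A lower bound on $R_n(T)$ applies to every rule that keeps an initial segment of the ordering, however the cut-off is chosen. Ties count as errors, but the proofs also apply if ties are broken in a fixed order.

The scores are called *quadratic* if each $T_l(\mathbb X,\cdot)$ is a polynomial of degree at most two, with coefficients that are arbitrary measurable functions of $\mathbb X$. If $\hat m_l$ is linear in $\mathbf Y$, then its empirical strength $n^{-1}\sum_t\hat m_l^2(X_{tl})$ and its integrated strength $\int\hat m_l^2$ are both quadratic. Let $R_n^*$ be the infimum of $R_n(T)$ over quadratic scores.

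## 3. Balanced additive estimation

Let $\varphi_j(x)=\sqrt2\cos(\pi jx)$, let $\langle\cdot,\cdot\rangle$ be the inner product of $L_2[0,1]$, and put $b^2=\lambda/(2M)$. Since $\mathcal F$ is compact in the sup norm, there is a fixed $J$ with $\sum_{j>J}\langle h,\varphi_j\rangle^2\le b^2$ for all $h\in\mathcal F$. Put $\kappa=b^2/(24K\sqrt J)$.

For $l\le d$ and $j\le J$, let $\mathbf z_{lj}\in\mathbb R^n$ be the vector of least Euclidean norm that satisfies $\sum_tz_t=0$ and

$$\sup_{h\in\mathcal F}\Big|\frac1n\sum_tz_th(X_{tl})-\langle h,\varphi_j\rangle\Big|\le\kappa,\qquad
\max_{k\ne l}\sup_{h\in\mathcal F}\Big|\frac1n\sum_tz_th(X_{tk})\Big|\le\frac\kappa s.\tag{2}$$

Set $\mathbf z_{lj}=\mathbf 0$ if there is no such vector. Weights of this type are used in linear models by Javanmard and Montanari (2014) and Athey, Imbens, and Wager (2018). Define

$$\hat\theta_{lj}=n^{-1}\mathbf z_{lj}^{\mathsf T}\mathbf Y,\qquad \hat m_l=\sum_{j\le J}\hat\theta_{lj}\varphi_j,\qquad\hat\lambda_l=\int_0^1\hat m_l^2 .$$

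With $\hat\lambda_{q_1}\ge\dots\ge\hat\lambda_{q_d}$, the CUREST rule selects

$$\hat S=\Big\{q_l:\ \frac{\hat\lambda_{q_l}}{\hat\lambda_{q_1}+\dots+\hat\lambda_{q_l}}>a_n\Big\},$$

and we take $a_n=b^2/(32K^2s)$. Finally, let

$$N_n=1+\frac nd,\qquad s_n^*=\frac{\sqrt n\,N_n^{\,p}}{\sqrt{N_n+\log(nd)}}.$$

**Theorem 3.1** *For every $A>0$ there is $c>0$ such that, for all large $n$ and all $s\le c\,s_n^*$,*

$$\sup_{\mathcal P(d,s)}P(\hat S\neq S_0)\le(nd)^{-A}\quad\text{and}\quad R_n^*\le(nd)^{-A}.$$

*Remark 3.1* For fixed $s$ the condition holds whenever $\log d=o(n)$. In the iid setting, one linear smoothing therefore combines the exponential dimension of NIS with the dependent covariates of CUREST.

*Remark 3.2* If $f$ were known, one could use $\hat\theta_{lj}=n^{-1}\sum_t\varphi_j(X_{tl})(Y_t-\bar Y)/f(\mathbf X_t)$. With $m_0$ in place of $\bar Y$, the summands have mean $\langle m_l,\varphi_j\rangle$ and are sub-Gaussian with parameter $O(\sqrt s)$, while $\bar Y-m_0=\mathcal O_P(\sqrt{s/n})$. By a union bound, the ordering is then correct with probability tending to one as soon as $s\log d=o(n)$.

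## 4. Limits on the selection of significant variables

The first lower bound does not need the scores to be quadratic. Fix $l\ne l'$ and the values of columns $l$ and $l'$ of $\mathbb X$. As the other columns vary, one obtains a class of sets

$$\{\mathbf y\in\mathbb R^n:T_l(\mathbb X,\mathbf y)>T_{l'}(\mathbb X,\mathbf y)\}.$$

The *complexity* of $T$ is the largest VC dimension of these classes. We assume the usual measurability of suprema over them.

Marginal scores of any form have complexity zero. Polynomial scores of degree $k$ have complexity at most $\binom{n+k}{k}$, so quadratic scores have complexity at most $n^2$ for $n\ge4$. If BIC chooses among $H$ linear smoothers, as in the knot selection of Yang et al. (2016), each comparison is a Boolean combination of at most $H^2$ quadratic inequalities. The complexity is then $O\{n^2H^2\log(2H)\}$.

**Theorem 4.1** *Let $0<\eta<1$ and $n^4\le d\le\exp(n^{1-\eta})$. There is $C=C(\eta)$ such that, if $s\ge C\sqrt{n/\log d}$, then $R_n(T)\to1$ uniformly over all scores of complexity at most $\sqrt d$. In particular, $R_n^*\to1$.*

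*Moreover, for any such scores there is a model in $\mathcal P(d,s)$ in which some significant variable outranks, in expectation, at most a fraction $1/2+o(1)$ of the redundant variables.*

In this range $s_n^*\asymp\sqrt{n/\log d}$, so Theorems 3.1 and 4.1 match up to a constant factor. The second assertion shows that screening also fails: the top $o(d)$ variables omit a significant one with probability at least $1/2-o(1)$.

**Theorem 4.2** *Let $d=\lfloor n^\alpha\rfloor$ and $s=\lfloor n^\beta\rfloor$ with $0<\beta\le\alpha$, and define*

$$\beta_1=\tfrac12+(p-\tfrac12)(1-\alpha)_+,\qquad\beta_2=\tfrac12+p(1-\alpha)_+ .$$

(i) *If $\beta<\beta_1$, then $R_n^*=O(n^{-A})$ for every $A$.*

(ii) *If $\beta>\beta_1$, then $R_n^*\ge cs/d$ for some $c>0$ and all large $n$, and $\sqrt n\,R_n^*\to\infty$.*

(iii) *If $\beta>\beta_2$, then $\liminf R_n^*\ge1/16$.*

For $\alpha\ge1$ one has $\beta_1=\beta_2=1/2$. For an example with $\alpha<1$, take $p=2$ and $d=n^{0.9}$, where the transition occurs at $s=n^{0.65}$.

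*Remark 4.1* All densities used in the lower bounds satisfy $\|f-1\|_\infty\to0$. In view of Remark 3.2, the loss is caused by not knowing a dependence that vanishes uniformly. The models in Theorem 4.1 also have linear components. For them the thresholded Lasso is consistent when $s\log d=o(n)$, by Bickel, Ritov, and Tsybakov (2009) and Rudelson and Zhou (2013). The limit therefore belongs to the method and not to the data.

*Remark 4.2* For Theorem 4.1, many slightly tilted covariates mask one significant variable. The design does not reveal which covariates they are, and an argument in the spirit of Wyner's (1975) soft covering shows that it is then of no help to the scores. Masking of marginal correlations appears in Fan and Lv (2008), hidden sparse correlations in Cai and Guo (2017), and concealment by moment matching in Diakonikolas, Kane, and Stewart (2017).

For smaller $d$, a smoother can remove the effect of a single tilt by higher-order corrections like those of Robins, Li, Tchetgen, and van der Vaart (2008) and Kong and Valiant (2018). Theorem 4.2 therefore uses a chain of hidden additive functions. A combination of them imitates two given covariates in every linear statistic (Lemma A.4).

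## 5. Discussion

For independent observations, the restriction $d\ll\log n$ is not inherent in selecting variables from one linear smoothing. The inherent restriction is on the number of significant variables, and it is near $\sqrt n$ when $d$ is a power of $n$ with $d\ge n$.

Several questions are not settled here. For $\alpha<1$ and $\beta_1<\beta\le\beta_2$, we have not in general excluded an error probability that tends to zero slowly. For $d<n^4$, the bounds match in the exponent only. The lower bounds do not cover methods that refit after a first selection and reorder the variables.

Theorem 3.1 is proved for iid data only, so it does not cover lag selection. Its weights use $s$ and the constants of the model, and they solve $dJ$ convex programmes. They show what is statistically attainable, and no claim is made about speed.

## Appendix

Throughout, $n$ is large, and $c,C$ are positive constants that do not depend on $n,d,s$. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. The symbol $\mathsf E_0$ refers to the uniform design, and $\|\cdot\|$ is the Euclidean or operator norm. Besides the inequalities of Hoeffding and Bernstein, four standard results are used.

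**(T1)** Let a process $Z_h$, vanishing at some index, have sub-Gaussian increments for a metric with diameter $\Delta$ and covering numbers $\mathcal N(\cdot)$. With probability at least $1-2e^{-u}$, $\sup_h|Z_h|\le C\{\int_0^\Delta\sqrt{\log\mathcal N(x)}\,\mathrm dx+\Delta\sqrt u\}$ (Vershynin 2018, Theorem 8.1.6).

**(T2)** Let $\mathbf u\in\mathbb R^k$ have independent, centred, uniformly bounded entries, and let $\mathbf P$ be an orthogonal projection. For fixed $x>0$, $P(|\mathbf u^{\mathsf T}\mathbf{Pu}-\mathsf E\mathbf u^{\mathsf T}\mathbf{Pu}|>xk)\le2e^{-ck}$ (Vershynin 2018, Theorem 6.2.1).

**(T3)** For iid pairs $(\Lambda_k,\mathbf u_k)$ and a class $\mathcal C$ of VC dimension at most $V$, $V\ge1$,

$$\mathsf E\sup_{E\in\mathcal C}\Big|\frac1D\sum_{k=1}^D\Lambda_k1_E(\mathbf u_k)-\mathsf E\Lambda_11_E(\mathbf u_1)\Big|\le C\sqrt{V\mathsf E\Lambda_1^2/D}$$

(van der Vaart and Wellner 1996, Theorems 2.6.4 and 2.14.1).

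**(T4)** For independent, centred, symmetric $k\times k$ matrices with $\|\mathbf W_i\|\le x$ and $\|\sum_i\mathsf E\mathbf W_i^2\|\le y$, one has $P(\|\sum_i\mathbf W_i\|>u)\le2k\exp\{-u^2/(2y+2xu/3)\}$ (Tropp 2012).

### A.1. Technical lemmas

**Lemma A.1** *Let $f$ be a density on $[0,1]^d$. Suppose that $\sup_E|f-1|=o(1)$ on a set $E$ for which $\int_{E^c}(1+f)$ is negligible. Then there is a density $\tilde f$ with $\|\tilde f-1\|_\infty=o(1)$ such that samples of size $n$ from $f$ and $\tilde f$ have negligible total variation distance.*

*Proof* Normalise $f1_E+1_{E^c}$. Its $L_1$ distance from $f$ is negligible, and remains so after multiplication by $n$. ∎

**Lemma A.2** *Fix an integer $r\ge1$. For large $q$ and $|h|\le1/q$ there are densities $b_h$ on $[0,1]$, with $b_0=1$ and $\|b_h-1\|_\infty\le C_r/q$, having the following property. If $U_1,\dots,U_q$ are iid from $b_h$ and $\varepsilon\sim N(0,\sigma^2)$ is independent of them, then the law $\nu_h$ of $K\sum_i(U_i+h-1/2)+\varepsilon$ satisfies $\|\nu_h-\nu_0\|_{TV}\le Cq^{1-r/2}$.*

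*Proof* With $p_0,\dots,p_r$ the orthonormal Legendre polynomials on $[0,1]$, put

$$b_h(u)=\sum_{j=0}^rp_j(u)\int_0^1p_j(x-h)\,\mathrm dx .$$

The first term is one, and the others are $O(|h|)$ and integrate to zero. For every polynomial $g$ of degree at most $r$, one has $\int gb_h=\int_0^1 g(x-h)\,\mathrm dx$. Hence $U_1+h$ has the same first $r$ moments as the uniform law.

Let $\chi_h$ be the characteristic function of $K(U_1+h-1/2)$. Then $|\chi_h(w)-\chi_0(w)|\le C|w|^{r+1}$. Since $b_h\ge1/2$, also $|\chi_h(w)|\le\{1+|\chi_0(w)|\}/2\le\exp\{-c\min(w^2,1)\}$. By Fourier inversion, the densities of $\nu_h$ and $\nu_0$ differ by at most

$$Cq\int|w|^{r+1}\exp\{-c(q-1)\min(w^2,1)-\sigma^2w^2/2\}\,\mathrm dw\le Cq^{-r/2}.$$

Both laws have mass at most $2e^{-cq^2}$ outside $[-2Kq,2Kq]$, which gives the result. ∎

The next two lemmas share the following notation. Fix $\alpha'\in[4/5,1]$ and $\gamma\in(0,1/10)$, and set

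$$D=\lfloor n^{\alpha'}\rfloor-2,\quad N=\lceil n^{1-\alpha'+\gamma}\rceil,\quad r=\lceil3/\gamma\rceil,\quad L=\log n,\quad\ell=L^{5r+2}.$$

Thus $DN\asymp n^{1+\gamma}$ and $N\le2n^{3/10}$. Assume $d\ge D+2$. Let $\psi$ be infinitely differentiable and supported in $(0,1)$, with $\int\psi=0$ and $\int\psi^2=1$. Define $B(\mathbf x)\in\mathbb R^{DN}$ by

$$B_{kj}(\mathbf x)=D^{-1/2}\psi(Nx_k-j+1),\qquad3\le k\le D+2,\quad1\le j\le N.$$

Let $\mathbf B$ be the matrix with rows $B(\mathbf X_t)^{\mathsf T}$, and put $\mathbf G=\mathbf{BB}^{\mathsf T}$. Write $\mathbf B_k$ and $\mathbf B_S$ for the columns belonging to a variable $k$ and to a set $S$ of variables. Finally, let $v(\mathbf x)=\{\phi(x_1)-\phi(x_2)\}/2$ and $\mathbf v=(v(\mathbf X_t))_{t\le n}$.

**Lemma A.3** *Uniformly over design densities $f\le2$, the following hold outside an event of negligible probability:*

(i) $\|\mathbf G-\mathbf I\|\le n^{-\gamma/3}$;

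(ii) $\|\mathbf B_S\|^2\le1/4$ *for every $S$ with $|S|\le D/(\sqrt nL)$.*

*Proof* By rejection sampling, outside an event of probability $e^{-cn}$ the sample is a subsample of $3n$ iid uniform points. Both norms can only decrease when observations are deleted, so it suffices to treat these $3n$ points.

The matrices $\mathbf B_k\mathbf B_k^{\mathsf T}$ are then independent with mean $\mathbf I/D$. The matrix $\mathbf B_k^{\mathsf T}\mathbf B_k$ is diagonal. Except with negligible probability, each of the $N$ cells holds at most $6n/N$ points, and then $\|\mathbf B_k\|^2\le Cn/(DN)\le Cn^{-\gamma}$. Replacing $\mathbf B_k$ by zero when this bound fails changes the means negligibly. Now (T4), with $x,y\le Cn^{-\gamma}$ and $u=n^{-\gamma/3}/2$, gives (i).

For $k\ne k'$, an entry of $\mathbf B_k^{\mathsf T}\mathbf B_{k'}$ is a sum of $3n$ iid centred terms, bounded by $C/D$ and of variance $(DN)^{-2}$. By Bernstein's inequality, all these entries are at most $\sqrt nL^{2/3}/(DN)$ in absolute value, except with negligible probability. The absolute row sums of $\mathbf B_S^{\mathsf T}\mathbf B_S$ are then at most $Cn^{-\gamma}+L^{-1/3}$, which gives (ii). ∎

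**Lemma A.4** *There is a random pair $(f,\boldsymbol\omega)$, where $f$ is a density with $\|f-1\|_\infty=o(1)$ uniformly and $\boldsymbol\omega\in[-\ell,\ell]^{DN}$, with the following property. Given the pair, let the rows of $\mathbb X$ be iid from $f$. Let $\mathbf a\in\mathbb R^n$ be any function of $\mathbb X$ and of a variable independent of $(f,\boldsymbol\omega,\mathbb X)$. Then, uniformly over such functions,*

$$P\{|\mathbf a^{\mathsf T}(\mathbf B\boldsymbol\omega-\mathbf v)|\le\ell\|\mathbf a\|\}\to1 .$$

*Proof* *Step 1: the densities.* Let $\delta=L^{-5}$. For $\xi=(\xi_1,\dots,\xi_r)$ with $\xi_i\in[-L,L]^{DN}$, define functions of $\mathbf x$ by

$$Z_0=v,\qquad Z_i=B^{\mathsf T}\xi_i\ \ (1\le i\le r),\qquad H_\xi=\delta\sum_{i=1}^rZ_{i-1}Z_i,\qquad f_\xi=\frac{e^{H_\xi}}{\mathsf E_0e^{H_\xi}} .$$

Under the uniform law, each $Z_i$, $i\ge1$, is a sum of $D$ independent centred terms bounded by $CL/\sqrt D$. So $U=\sum_{i=0}^rZ_i^2$ satisfies

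$$\mathsf E_0\exp(cU/L^2)\le C,\qquad|H_\xi|\le\delta U,\tag{3}$$

uniformly in $\xi$. Therefore $\mathsf E_0e^{H_\xi}=1+o(1)$, $\mathsf E_0f_\xi^2\le C$, and $f_\xi=1+o(1)$ on $E=\{U\le L^4\}$. The set $E^c$ has uniform measure at most $Ce^{-cL^2}$, and by the Cauchy–Schwarz inequality its $f_\xi$-measure is also negligible. Lemma A.1 supplies densities $\tilde f_\xi$. It suffices to prove the probability statement for samples from $f_\xi$, to which Lemma A.3 also transfers.

Give $\xi$ the prior density proportional to $e^{-\|\xi\|^2/2}(\mathsf E_0e^{H_\xi})^n$ on its box. This choice cancels the normalising constants. With $\mathbf Z_i=(Z_i(\mathbf X_t))_{t\le n}$, the joint density of $(\xi,\mathbb X)$ is proportional to

$$\exp\Big(-\frac12\|\xi\|^2+\delta\sum_{i=1}^r\mathbf Z_{i-1}^{\mathsf T}\mathbf Z_i\Big).$$

Given $\mathbb X$ and the other blocks, $\xi_i$ is therefore $N(\mathbf h_i,\mathbf I)$ conditioned on $[-L,L]^{DN}$, where

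$$\mathbf h_i=\delta\mathbf B^{\mathsf T}(\mathbf Z_{i-1}+\mathbf Z_{i+1}),\qquad\mathbf Z_{r+1}=\mathbf 0 .$$

*Step 2: the conditioning is negligible.* Fix $\xi$, $k$, $j$ and $0\le i\le r$. Let $Z^\circ$ be $Z=(Z_0,\dots,Z_r)$ with the terms in $x_k$ deleted. Then $\|Z-Z^\circ\|\le CL/\sqrt D$, and $U^\circ=\|Z^\circ\|^2$ obeys the moment bound in (3). The function $F(z)=z_i\exp(\delta\sum_{i'}z_{i'-1}z_{i'})$ has gradient of norm at most $e^{3\delta\|z\|^2}$, so

$$|F(Z)-F(Z^\circ)|\le CLD^{-1/2}e^{6\delta U^\circ}.$$

Under the uniform law, $B_{kj}$ is centred and independent of $Z^\circ$, and $\mathsf E_0|B_{kj}|\le C/(N\sqrt D)$. It follows that

$$n\Big|\int B_{kj}Z_if_\xi\Big|\le\frac{CLn}{DN}\to0 .$$

The variable $B_{kj}Z_i1_E$ is bounded by $CL^2/\sqrt D$ and has second moment at most $CL^4/(DN)$ under $f_\xi$. The factor $1_E$ changes its mean negligibly. Bernstein's inequality now gives $|\sum_tB_{kj}(\mathbf X_t)Z_i(\mathbf X_t)|\le1$ for all $k,j,i$, except with negligible probability, uniformly in $\xi$.

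On that event $\|\mathbf h_i\|_\infty\le1$, and $N(\mathbf h_i,\mathbf I)$ has mass at most $2DNe^{-(L-1)^2/2}$ outside the box. Put $\boldsymbol\zeta_i=\xi_i-\mathbf h_i$. For each $i$, the pair $(\mathbb X,\boldsymbol\zeta_i)$ is thus within negligible total variation distance of $\mathbb X$ paired with an independent standard normal vector.

*Step 3: solving the chain.* By the definition of $\boldsymbol\zeta_i$,

$$\mathbf Z_i=\delta\mathbf G(\mathbf Z_{i-1}+\mathbf Z_{i+1})+\mathbf B\boldsymbol\zeta_i,\qquad1\le i\le r.\tag{4}$$

Work on the event in Lemma A.3(i). As a linear system for $(\mathbf Z_1,\dots,\mathbf Z_r)$, Equation (4) has a matrix within $4\delta$ of the identity, so its inverse has norm at most two.

Define polynomials by $\Delta_{-1}=0$, $\Delta_0=1$ and $\Delta_{j+1}(x)=\Delta_j(x)-x^2\Delta_{j-1}(x)$. Note that $\Delta_j(0)=1$ for $j\ge0$. The scalar system $z_i=x(z_{i-1}+z_{i+1})$, with $z_0=1$ and $z_{r+1}=0$, has the solution $z_i=x^i\Delta_{r-i}(x)/\Delta_r(x)$.

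The polynomial $x^i\Delta_{r-i}(x)$ has degree at most $r$ and vanishes at zero to order exactly $i$. These polynomials, for $1\le i\le r$, therefore form a basis of the polynomials of degree at most $r$ that vanish at zero. So there are constants $w_i$, with $|w_i|\le C\delta^{-r}$, such that

$$\sum_{i=1}^rw_ix^i\Delta_{r-i}(x)=\Delta_r(x)-(1-x/\delta)^r .$$

Take $\boldsymbol\omega=\sum_iw_i\xi_i$, so that $\|\boldsymbol\omega\|_\infty\le CL^{5r+1}\le\ell$. Solving (4) with $x=\delta\mathbf G$ gives

$$\mathbf B\boldsymbol\omega-\mathbf v=-\Delta_r(\delta\mathbf G)^{-1}(\mathbf I-\mathbf G)^r\mathbf v+\sum_{i=1}^r\mathbf M_i\boldsymbol\zeta_i ,$$

where the matrices $\mathbf M_i$ depend only on $\mathbb X$ and $\|\mathbf M_i\|\le CL^{5r}$. The first term has norm at most $Cn^{-r\gamma/3}\sqrt n\le1$. By Step 2, $|\mathbf a^{\mathsf T}\mathbf M_i\boldsymbol\zeta_i|\le L\|\mathbf M_i^{\mathsf T}\mathbf a\|$ for every $i$, with probability tending to one. The lemma follows with $f=\tilde f_\xi$. ∎

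### A.2. Proof of Theorem 3.1

The condition $s\le cs_n^*$ makes $s\log(nd)/n$ as small as desired when $c$ is small and $n$ is large. For $d\ge n$ this is immediate. For $d<n$, the inequality $N_n\le2n/s$ gives $s\le Cn^{2p/(2p+1)}$.

We first show that the constraints have a solution with $\|\mathbf z\|^2\le16Mn$. By (A2), $f$ is a mixture that gives weight $1/M$ to the uniform density. Except with probability $e^{-cn}$, at least $n'=\lceil n/(2M)\rceil$ rows come from this component. Condition on the mixture labels, keep $n'$ such rows, and give all other rows weight zero. The labels need not be observable, since only the existence of a solution is at issue.

Let $\Pi$ be the $L_2$ projection onto piecewise polynomials of degree less than $p$ on $\lfloor n'/(4pd)\rfloor$ equal cells, with $\Pi=0$ if this number is zero. It is bounded in the sup norm, and $\|h-\Pi h\|_\infty\le CN_n^{-p}$ on $\mathcal F$.

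Fix $l$ and $j$. Let $\mathbf P$ project $\mathbb R^{n'}$ onto the orthogonal complement of the constants and of all vectors $(g(X_{tk}))_t$, with $k\ne l$ and $g$ in the range of $\Pi$. Then $\operatorname{tr}\mathbf P\ge n'/2$. Put

$$\boldsymbol\varphi=(\varphi_j(X_{tl}))_t,\qquad\mathbf z=n\mathbf P\boldsymbol\varphi/\operatorname{tr}\mathbf P .$$

This vector sums to zero and satisfies $\|\mathbf z\|^2\le16Mn$. On the retained rows, column $l$ is independent of the other columns, on which we now condition.

For $k\ne l$, the quantity $n^{-1}\sum_tz_th(X_{tk})$ depends only on $h-\Pi h$. As a function of that residual, it has sub-Gaussian increments for the metric $Cn^{-1/2}\|\cdot\|_\infty$. The residuals have sup-norm entropy at most $Cx^{-1/p}$ at radius $x$ (van der Vaart and Wellner 1996, Theorem 2.7.1). By (T1), with probability at least $1-2e^{-u}$,

$$\sup_{h\in\mathcal F}\Big|\frac1n\sum_tz_th(X_{tk})\Big|\le Cn^{-1/2}N_n^{-p}(\sqrt{N_n}+\sqrt u).$$

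For $u=(A+3)\log(nd)$ and small $c$, this is at most $\kappa/s$.

For the first constraint in (2), let $\mathbf h=(h(X_{tl})-\int h)_t$. Then $\mathsf E\,\boldsymbol\varphi^{\mathsf T}\mathbf{Ph}=\langle h,\varphi_j\rangle\operatorname{tr}\mathbf P$. Applying (T2) to $\boldsymbol\varphi\pm\mathbf h$ gives the constraint with $\kappa/2$ for a fixed $h$, except with probability $4e^{-cn}$. A fixed finite sup-norm net and the bound on $\|\mathbf z\|$ extend it to $\mathcal F$.

Hence the minimisers satisfy $\|\mathbf z_{lj}\|^2\le16Mn$. Given such a design, $|n^{-1}\sum_tz_{lj,t}\varepsilon_t|\le\kappa/\sqrt s$ except with probability $2e^{-cn/s}$. By a union bound, all these events hold together with probability at least $1-(nd)^{-A}$. In that case,

$$|\hat\theta_{lj}-\langle m_l,\varphi_j\rangle|\le3\kappa\quad(l\in S_0),\qquad|\hat\theta_{lj}|\le2\kappa\sqrt{d_0/s}\quad(l\notin S_0).$$

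For $l\in S_0$ one has $\lambda_l\le M\int(m_l-\int m_l)^2$, so that $b^2\le\sum_{j\le J}\langle m_l,\varphi_j\rangle^2\le K^2$. Therefore $b^2/4\le\hat\lambda_l\le4K^2$ on $S_0$, while $\hat\lambda_l\le4J\kappa^2d_0/s<b^2/4$ off $S_0$. The ordering is thus correct. The first $d_0$ ratios are at least $b^2/(16K^2s)>a_n$, and the others are at most $16J\kappa^2/(b^2s)<a_n$. Hence $\hat S=S_0$. ∎

### A.3. Proof of Theorem 4.1

Choose $r$ with $(r/2-1)\eta/2>2$. Let $q=\lceil C_0\sqrt{n/\log d}\rceil$, where $C_0=\max(1,4C_r)$ and $C_r$ is from Lemma A.2. Then $n^{\eta/2}\le q\le\sqrt n$, and $q+1\le s$ if $C=C_0+2$.

Fix an integer $k_0\ge2$ and call the variables $1,\dots,k_0$ candidates. From the others, form disjoint groups $I_1,\dots,I_q$ of size $D=\lfloor(d-k_0)/q\rfloor$. For a candidate $l$ and indices $k_i\in I_i$, consider the model

$$f(\mathbf x)=\prod_{i=1}^qb_{h(x_l)}(x_{k_i}),\qquad h(x)=\frac{x-1/2}q,\qquad Y=\phi(X_l)+\sum_{i=1}^q\phi(X_{k_i})+\varepsilon .\tag{5}$$

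Given $X_l$, under either $f$ or the uniform law, $\log f$ is a sum of $q$ independent terms bounded by $C/q$, each with mean $O(q^{-2})$. By Hoeffding's inequality, $|\log f|\le q^{-1/4}$ except with negligible probability, so Lemma A.1 applies. With $\tilde f$ in place of $f$ and with centred components, the model lies in $\mathcal P(d,s)$, since $\int\phi^2=K^2/12>\lambda$. Up to negligible errors, we may compute probabilities under (5).

Let $\bar P_l$ be the law of the sample averaged over $k_1,\dots,k_q$, and put

$$\mathcal E_l(\mathbb X)=\{\mathbf y:T_l(\mathbb X,\mathbf y)>T_{l'}(\mathbb X,\mathbf y)\text{ for all candidates }l'\ne l\}.$$

For each $\mathbb X$ these $k_0$ sets are disjoint. A correct ordering under (5) requires $\mathbf Y\in\mathcal E_l(\mathbb X)$. For fixed $l$, define

$$\Lambda_k=\prod_{t=1}^nb_{h(X_{tl})}(X_{tk}),\qquad\mathbf u_k=\big(\phi(X_{tk})+\phi(X_{tl})/q\big)_{t\le n},\qquad\hat\mu_i=\frac1D\sum_{k\in I_i}\Lambda_k\delta_{\mathbf u_k},$$

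where $\delta_{\mathbf u}$ is the point mass at $\mathbf u$. Under (5), the design has likelihood ratio $\prod_i\Lambda_{k_i}$ with respect to the uniform design, and the response vector is $\sum_i\mathbf u_{k_i}$ plus noise. With $\Phi=N(\mathbf 0,\sigma^2\mathbf I)$, this gives

$$\bar P_l\{\mathbf Y\in\mathcal E_l(\mathbb X)\}=\mathsf E_0\big[(\hat\mu_1*\dots*\hat\mu_q*\Phi)\{\mathcal E_l(\mathbb X)\}\big].\tag{6}$$

Under the uniform design, condition on the candidate columns. The measures $\hat\mu_i$ are then independent. Their common mean $\mu$ is a probability measure, and

$$\mathsf E_0\Lambda_k^2\le(1+C_r^2/q^2)^n\le d^{1/16}.$$

As the other columns vary, $\mathcal E_l(\mathbb X)$ stays in a class $\mathcal C$ of intersections of $k_0-1$ comparison sets. By Sauer's lemma, its VC dimension is at most $C\sqrt d$, with $C$ depending on $k_0$. Write

$$\hat\mu_1*\dots*\hat\mu_q*\Phi-\mu^{*q}*\Phi=\sum_{i=1}^q(\hat\mu_i-\mu)*\rho_i,\qquad\rho_i=\hat\mu_1*\dots*\hat\mu_{i-1}*\mu^{*(q-i)}*\Phi .$$

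The measure $\rho_i$ is independent of $\hat\mu_i$ and has expected mass one. Each translate of $\mathcal C$ has the same VC dimension as $\mathcal C$. Thus (T3) gives

$$\mathsf E_0\sup_{E\in\mathcal C}|\{(\hat\mu_i-\mu)*\rho_i\}(E)|\le\mathsf E_0\int\sup_{E\in\mathcal C}|(\hat\mu_i-\mu)(E-\mathbf y)|\,\rho_i(\mathrm d\mathbf y)\le C\sqrt{d^{9/16}/D}.$$

Since $q^2/D\le2q^3/d\le2d^{-5/8}$, the sum of these $q$ bounds is $O(d^{-1/32})$.

Next, $\mu^{*q}*\Phi=\bigotimes_t\nu_{h(X_{tl})}$. By Lemma A.2, this measure is within $Cnq^{1-r/2}=o(1)$ of $\nu_0^{\otimes n}$ in total variation, and $\nu_0^{\otimes n}$ does not depend on $l$. Summing (6) over the candidates and using disjointness,

$$\sum_{l=1}^{k_0}\bar P_l\{\mathbf Y\in\mathcal E_l(\mathbb X)\}\le\mathsf E_0\sum_{l=1}^{k_0}\nu_0^{\otimes n}\{\mathcal E_l(\mathbb X)\}+o(1)\le1+o(1),\tag{7}$$

uniformly in $T$. Hence $R_n(T)\ge1-1/k_0-o(1)$. As $k_0$ is arbitrary, the first assertion follows.

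For the second, take $k_0=2$ and average (7) over all relabellings of the $d$ variables. Given the model (5), the other candidate is then uniformly distributed over the redundant variables. The expected fraction of redundant variables outranked by $l$ therefore averages at most $1/2+o(1)$ over the models, and some model attains this bound. ∎

### A.4. Proof of Theorem 4.2

Part (i) follows from Theorem 3.1, because $s_n^*=n^{\beta_1+o(1)}$.

For the other parts, let $\alpha'=\min(\alpha,1)$. Decreasing $s$ cannot increase $R_n^*$, so we may assume $\beta\le\alpha'$. Then $\beta_1<\alpha'$, which forces $\alpha'>2p/(2p+1)\ge4/5$. Use the notation of Lemmas A.3 and A.4. Choose $\gamma$ with $(p+1)\gamma<\beta-\beta_1$ for part (ii), and with $(p+1)\gamma<\beta-\beta_2$ for part (iii). Fix quadratic scores $T$ and write $R=R_n(T)$. All the $o(1)$ terms below are uniform in $T$.

*Reduction to a linear statistic.* Let $Q=T_1(\mathbb X,\cdot)-T_2(\mathbb X,\cdot)$, and define

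$$\mathbf y_0=\big(\{\phi(X_{t1})+\phi(X_{t2})\}/2+\varepsilon_t\big)_{t\le n},\qquad\mathbf a=\nabla Q(\mathbf y_0).$$

The vector $\mathbf a$ depends only on the design and the noise. Since $Q$ is quadratic,

$$Q(\mathbf y_0+\mathbf e)-Q(\mathbf y_0-\mathbf e)=2\mathbf a^{\mathsf T}\mathbf e\qquad\text{for all }\mathbf e\in\mathbb R^n.\tag{8}$$

Put $\Gamma=c_0\sqrt DN^{-p}/\ell$, with $c_0=K/\|\psi^{(p)}\|_\infty$. Fix a density $f$ from Lemma A.4, any vector $\boldsymbol\omega\in[-\ell,\ell]^{DN}$, and a set $S\subset\{3,\dots,D+2\}$ with $|S|<s$. Consider the eight response vectors $\mathbf y_0\pm\mathbf e$, where

$$\mathbf e=\mathbf v+\tau\sum_{k\in S}(\phi(X_{tk}))_{t\le n}+\tau'\,\Gamma\mathbf B_S\boldsymbol\omega_S,\qquad\tau,\tau'\in\{-1,1\}.$$

The component of $k\in S$ has the form $\pm\phi\pm g_k$, with $\|g_k^{(p)}\|_\infty\le K$ and $\|g_k\|_\infty\le CN^{-p}\to0$. After centring, all eight models therefore lie in $\mathcal P(d,s)$. The significant set is $S\cup\{1\}$ for $\mathbf y_0+\mathbf e$, and $S\cup\{2\}$ for $\mathbf y_0-\mathbf e$.

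With probability at least $1-8R$, all eight orderings are correct. By (8), $\mathbf a^{\mathsf T}\mathbf e>0$ then holds for all $\tau,\tau'$. Averaging over $\tau$ gives

$$P\big(\Gamma|\mathbf a^{\mathsf T}\mathbf B_S\boldsymbol\omega_S|<\mathbf a^{\mathsf T}\mathbf v\big)\ge1-8R.\tag{9}$$

Now draw $(f,\boldsymbol\omega)$ as in Lemma A.4, so that with probability tending to one,

$$\mathbf a^{\mathsf T}\mathbf v\le|\mathbf a^{\mathsf T}\mathbf B\boldsymbol\omega|+\ell\|\mathbf a\|.\tag{10}$$

Also draw an independent standard normal vector $\boldsymbol\omega'\in\mathbb R^{DN}$. Except with negligible probability, $\|\boldsymbol\omega'\|_\infty\le\ell$. By conditioning, (9) applies to both $\boldsymbol\omega$ and $\boldsymbol\omega'$.

*Proof of (ii).* Partition the $D$ variables into $q=\lceil D/(s-1)\rceil\le CD/s$ sets of size less than $s$, and sum the inequalities in (9) over these sets. With probability at least $1-16qR-o(1)$, one has $\mathbf a^{\mathsf T}\mathbf v>0$ and

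$$\max\big(|\mathbf a^{\mathsf T}\mathbf B\boldsymbol\omega|,\ |\mathbf a^{\mathsf T}\mathbf B\boldsymbol\omega'|\big)\le(q/\Gamma)\,\mathbf a^{\mathsf T}\mathbf v .$$

Given the design and the noise, $\mathbf a^{\mathsf T}\mathbf B\boldsymbol\omega'$ is $N(0,\mathbf a^{\mathsf T}\mathbf{Ga})$. By Lemma A.3(i), $\|\mathbf a\|\le L|\mathbf a^{\mathsf T}\mathbf B\boldsymbol\omega'|$ with probability tending to one. Together with (10), these events imply

$$1\le(1+\ell L)\,q/\Gamma\le C\ell^2L\sqrt DN^p/s\le C\ell^2L\,n^{\beta_1+p\gamma-\beta}.$$

The right side tends to zero, so the events cannot all occur. Hence $16qR\ge1-o(1)$, and $R\ge cs/D\ge cs/d$. Since $D\le n$ and $\beta>1/2$, it also follows that $\sqrt nR\to\infty$.

*Proof of (iii).* Let $S$ contain each of the $D$ variables with probability $\pi=s/(2D)$, independently of one another and of everything else. Then $|S|<s$ with probability tending to one. By (9), with probability at least $1-16R-o(1)$,

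$$\max\big(|\mathbf a^{\mathsf T}\mathbf B_S\boldsymbol\omega_S|,\ |\mathbf a^{\mathsf T}\mathbf B_S\boldsymbol\omega'_S|\big)<\mathbf a^{\mathsf T}\mathbf v/\Gamma .\tag{11}$$

Work on the events of Lemma A.3, and let $e_k=\|\mathbf B_k^{\mathsf T}\mathbf a\|^2$. Then $3\|\mathbf a\|^2/4\le\sum_ke_k\le2\|\mathbf a\|^2$, and so $\sum_k(\mathbf a^{\mathsf T}\mathbf B_k\boldsymbol\omega_k)^2\le2N\ell^2\|\mathbf a\|^2$. Chebyshev's inequality for the random set $S$ gives, with probability at least $1-L^{-2}$,

$$|\mathbf a^{\mathsf T}\mathbf B_S\boldsymbol\omega_S-\pi\,\mathbf a^{\mathsf T}\mathbf B\boldsymbol\omega|\le L\ell\sqrt{2\pi N}\,\|\mathbf a\|.\tag{12}$$

Let $I$ index the $\lfloor D/(\sqrt nL)\rfloor$ largest of the $e_k$. By Lemma A.3(ii), $\sum_{k\in I}e_k\le\|\mathbf a\|^2/4$. The remaining $e_k$ thus sum to at least $\|\mathbf a\|^2/2$, and each is at most $\|\mathbf a\|^2/(4|I|)$. By Chebyshev's inequality again, $\sum_{k\in S}e_k\ge\pi\|\mathbf a\|^2/4$, except with probability at most $2/(\pi|I|)\le C\sqrt nL/s\to0$. Since $\mathbf a^{\mathsf T}\mathbf B_S\boldsymbol\omega_S'$ is conditionally $N(0,\sum_{k\in S}e_k)$, with probability tending to one,

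$$\|\mathbf a\|\le L\pi^{-1/2}|\mathbf a^{\mathsf T}\mathbf B_S\boldsymbol\omega'_S|.\tag{13}$$

If (10)–(13) all hold, then $\mathbf a^{\mathsf T}\mathbf v>0$ and

$$\mathbf a^{\mathsf T}\mathbf v\le\frac{\mathbf a^{\mathsf T}\mathbf v}{\pi\Gamma}+\Big(L\ell\sqrt{2N/\pi}+\ell\Big)\|\mathbf a\|\le\frac{CL^2\ell\sqrt N}{\pi\Gamma}\,\mathbf a^{\mathsf T}\mathbf v .$$

The last factor is at most $CL^2\ell^2\sqrt{DN}N^p/s\le CL^2\ell^2n^{\beta_2+(p+1/2)\gamma-\beta}$, which tends to zero. So (10)–(13) cannot all hold, and $16R\ge1-o(1)$. ∎
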